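# Frozen TripleSpin – nearly uncorrelated projections of every input from n + o(n) Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A TripleSpin matrix recycles one Gaussian vector $r\in\mathbb R^k$ into many projections of an input $x\in\mathbb R^n$. Two random spins make these projections nearly uncorrelated, but only for inputs chosen independently of the spins. We ask how long $r$ must be if the spins are frozen and all correlations must be at most $\epsilon$ for every input. For $\epsilon=0$ this is Hurwitz's problem on sums of squares. For $\epsilon>0$, random isometries need $k$ of order $n/\epsilon^2$.

We show that $k=(1+o(1))n$ suffices for $n$ projections, which is optimal. For fixed $\epsilon,\delta>0$, a budget of $(1+\delta)n$ Gaussians supports $\exp(n^{c})$ projections, where $c=c(\epsilon,\delta)>0$. The best earlier construction we know at this budget gives $n^{\Theta(\epsilon^2)}$. The same budget supports an $n\times n$ matrix that can be applied in time $n\,\mathrm{polylog}\,n$. We also find the rate: for $n$ projections and $k\le n+n/\ln^2n$, the least possible $\epsilon$ is $(\ln n)^{-1/2+o(1)}$.

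## 1 Introduction

Take a standard Gaussian vector $r\in\mathbb R^k$ and matrices $W^1,\dots,W^m\in\mathbb R^{k\times n}$. Let $G$ be the $m\times n$ matrix given by
$$(Gx)_i=r^TW^ix. \tag{1}$$
Every matrix whose entries are linear in $k$ Gaussians has this form. We call $k$ the *budget*. Gaussian circulant matrices have budget $n$, and an unstructured matrix has budget $mn$.

The TripleSpin family of Choromanski, Fagan, Gouy-Pailler, Morvan, Sarlos and Atif [1] is built around (1). Its matrices $W^i$ form a *smooth set*, which requires in particular that $W^ix\perp W^jx$ when $i\ne j$ and $x$ is a coordinate vector. Two random spins, typically $D_2HD_1$, transfer this orthogonality approximately to any fixed input. The output is then *$\epsilon$-similar* to a standard Gaussian vector: its variances are $1$ and its correlations are at most $\epsilon$ in absolute value.

This guarantee fails for inputs that depend on the spins. For $G_{circ}D_2HD_1$, choose $x$ so that $D_2HD_1x$ is a constant vector. All outputs are then equal. For $\sqrt nHD_gHD_2HD_1$ with Gaussian diagonal $D_g$, choose $x$ with $HD_2HD_1x=e_1$. All outputs then agree up to sign. This suggests a question.

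> *What budget is needed for $\epsilon$-similarity to hold for all inputs at once, with no random spins?*

Unit variances force $k\ge n$. Independent random isometries $W^i$ need $k\asymp n/\epsilon^2$. The Hurwitz–Radon theorem also suggests that a budget near $n$ is too small, since for $k=n$ and $\epsilon=0$ it allows only $O(\log n)$ rows.

We show that the trivial bound $k\ge n$ is nevertheless asymptotically attained, even with $\epsilon\to0$. The construction is a recursion for almost anticommuting matrices in which errors do not accumulate. An entropy argument shows that the resulting decay of $\epsilon$ is optimal up to a factor $\ln\ln n$. The phenomenon is specific to one input at a time: joint $\epsilon$-similarity for pairs of inputs does require a budget of order $n/\epsilon^2$.

## 2 Related work

The representation (1) and the idea of a budget of randomness come from the $P$-model [2], which [1] generalizes. Later Gaussian approximation results for Hadamard spins, such as [3, 4], also fix the input before the spins are drawn.

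For $\epsilon=0$ our requirement says that $|\sum_it_iW^ix|=|t||x|$ for all $t,x$. This is a real sums-of-squares formula [5]. For $k=n$, the Hurwitz–Radon theorem gives the largest $m$ as a number $\rho(n)\le2\log_2n+2$, and $m=n$ occurs only for $n=1,2,4,8$. For $m=n$ the classical construction has $k=O(n^2/\log n)$, and no linear budget is known. Hrubeš [6] obtained $O(n^{1.62})$ squares using complex coefficients. He also showed that allowing singular matrices does not help exact anticommutation. By [7], pairwise anticommuting symmetric $n\times n$ matrices of rank at least $n/2$ number $O(\log n)$.

The closest earlier work is that of Chao, Reichardt, Sutherland and Vidick on overlapping qubits [8]. They combine Clifford generators using nearly orthogonal coefficient vectors. In our notation, this gives $m=n^{c\epsilon^2}$ rows with $k=n$ when $n$ is a power of two. For small $\epsilon$ this is far fewer than $n$ rows.

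Dimension lower bounds for approximate anticommutation appear in [8, 9, 10]. They have the form $\exp(c\epsilon^{-a})$, with $a<2$ as far as we know. Lemma 4 below gives $a=2$, which is sharp. Its proof adapts two known ideas: Nayak's step-by-step accumulation of von Neumann entropy [11], and the comparison of entropy increments of a random walk with total variation distances [12]. The lower bound for pairs of inputs is the classical argument of Welch [13].

## 3 The frozen family

We write $|x|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms. Put $\mathrm{Sym}\,A=(A+A^T)/2$, $\{A,B\}=AB+BA$ and $[A,B]=AB-BA$. An isometry is a matrix $W$ with $W^TW=I$. Throughout, $m\ge2$.

**Definition 1 ($(\epsilon,d)$-frozen matrices).** The matrix (1), with deterministic $W^1,\dots,W^m$, is *$(\epsilon,d)$-frozen* if the following holds for every orthonormal system $x^1,\dots,x^d$ in $\mathbb R^n$. The covariance matrix of $(Gx^1,\dots,Gx^d)\in\mathbb R^{md}$ has unit diagonal, and its other entries have absolute value at most $\epsilon$.

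The covariance of $(Gx)_i$ and $(Gy)_j$ is $\langle W^ix,W^jy\rangle$. So $G$ is $(\epsilon,1)$-frozen exactly when two conditions hold.

> **Condition 1:** Each $W^i$ is an isometry.
>
> **Condition 2:** $\|\mathrm{Sym}((W^i)^TW^j)\|\le\epsilon$ for all $i\ne j$.

**Remark 1.** Both conditions survive multiplication of all $W^i$ on the right by one orthogonal matrix. A frozen matrix therefore stays frozen for every value of any spins applied before it.

**Remark 2.** As in [1], similarity is entrywise. It does not say that the covariance matrix is close to $I$ in spectral norm.

### 3.1 The core construction

We start from many nearly orthogonal subspaces of a small space.

**Lemma 1.** Let $0<\eta\le1$, and let $p\ge4\ln m$ and $q\ge25/\eta^2$ be integers. There are isometries $U_1,\dots,U_m:\mathbb R^p\to\mathbb R^{qp}$ with $\|U_i^TU_j\|\le\eta$ for $i\ne j$.

Fix such isometries with $\eta<1$, and put
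$$P_i=U_iU_i^T,\qquad Q_i=I-P_i,\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Define symmetric matrices $T_i^{(s)}$ of order $(2qp)^s$ by
$$T_i^{(0)}=0,\qquad T_i^{(s+1)}=P_i\otimes X\otimes I+Q_i\otimes Z\otimes T_i^{(s)}. \tag{2}$$

**Lemma 2.** For every $s\ge0$:

1. $\Pi_i=I-(T_i^{(s)})^2$ is an orthogonal projection of rank $\kappa=(1-1/q)^s(2qp)^s$.
2. $\|\{T_i^{(s)},T_j^{(s)}\}\|\le6\eta$ for all $i\ne j$.

The second bound does not depend on $s$. So the kernels can be made an arbitrarily small fraction of the space at no cost in accuracy.

We send these kernels to a few spare coordinates. Let $s\ge1$, so that $p$ divides $\kappa$. Choose any matrix $J_i:\mathbb R^{(2qp)^s}\to\mathbb R^p\otimes\mathbb R^{\kappa/p}$ with $J_i^TJ_i=\Pi_i$. The *core matrices* are
$$W_0^i=\begin{pmatrix}T_i^{(s)}\\ (U_i\otimes I)J_i\end{pmatrix}\in\mathbb R^{k_0\times n_0},\qquad n_0=(2qp)^s,\quad k_0=n_0+q\kappa. \tag{3}$$

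### 3.2 Repeating the core

For arbitrary $n$, pad the input with zeros to a multiple of $n_0$ and apply $W_0^i$ to each chunk. That is, let $W^i$ consist of the first $n$ columns of $I_{\lceil n/n_0\rceil}\otimes W_0^i$. For fixed $q$ and $s$, the order $n_0$ can be taken polylogarithmic in $m$. This is what makes multiplication by $G$ fast.

## 4 Computing Gaussian kernels with frozen matrices

Random features for the Gaussian kernel involve a pair of points only through their difference, so $d=1$ is the relevant case. Let $G$ be $(\epsilon,1)$-frozen. The features $m^{-1/2}(\cos Gx,\sin Gx)$ give the estimator
$$\widehat K(x,y)=\frac1m\sum_{i=1}^m\cos\big((G(x-y))_i\big).$$
Put $z=|x-y|^2$. Each term has mean $e^{-z/2}$. Two terms whose arguments have correlation $c$ have covariance
$$e^{-z}(\cosh(cz)-1)\le c^2e^{-z}(\cosh z-1)\le c^2/2.$$
Hence $\widehat K$ is unbiased, with variance at most $(1/m+\epsilon^2)/2$.

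The points $x,y$ may depend on everything except $r$. For the two matrices discussed in the introduction, the differences exhibited there give variance $(1-e^{-z})^2/2$, however many rows are used.

## 5 Theoretical results

**Theorem 5.1 (nearly minimal budget).** Let $0<\epsilon,\delta\le1$, and set
$$q=\lceil400/\epsilon^2\rceil,\qquad s=\lceil q\ln(q/\delta)\rceil,\qquad n_0=\big(2q\lceil4\ln m\rceil\big)^s.$$
For every $n$ there is an $(\epsilon,1)$-frozen $m\times n$ matrix $G$ with budget
$$k\le(1+\delta)(n+n_0).$$
Given the core matrices, $Gx$ can be computed in $O((n+m)n_0^2)$ arithmetic operations.

Fix $\epsilon$ and $\delta$. For $m=n$ we have $n_0=\mathrm{polylog}\,n$, so the time is $n\,\mathrm{polylog}\,n$. For $m=\lfloor\exp(n^c)\rfloor$ with $0<c<1/s$ we still have $n_0=o(n)$. In both cases the budget is at most $(1+\delta+o(1))n$.

The guarantee for all inputs can be combined with the hypotheses of [1].

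**Theorem 5.2 (frozen smooth sets).** With budget $k\le(1+\delta)(n+2mn_0)$, the matrices $W^1,\dots,W^m$ in Theorem 5.1 can also be made to satisfy the conditions defining a $(\sqrt n,1)$-smooth set:

- All columns have norm $1$.
- Corresponding columns of $W^i$ and $W^j$ are orthogonal for $i\ne j$.
- $\|(W^j)^TW^i\|_F\le\sqrt n$ and $\|(W^j)^TW^i\|\le1$.

The time becomes $O((n+m)n_0^2\log m)$.

For fixed $\epsilon,\delta$, this allows $n/\mathrm{polylog}\,n$ rows at budget $(1+\delta+o(1))n$. If $D_2HD_1$ is applied first, the Hanson–Wright estimate of [1] bounds the correlations at each fixed input by $n^{-1/2}\mathrm{polylog}\,n$ with high probability. The bound $\epsilon$ continues to hold at every input, for every value of the spins.

Next we show that $\epsilon$ and the excess budget cannot both be very small.

**Theorem 5.3 (lower bound).** Every $(\epsilon,1)$-frozen $m\times n$ matrix with budget $k$ satisfies
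$$\epsilon^2+\frac{2(k-n)}k+\frac1m\ \ge\ \frac1{6\ln(2k)+3}.$$

Together, Theorems 5.1 and 5.3 give the rate for square matrices $G$.

**Theorem 5.4 (optimal rate).** Let $\epsilon^*(n)$ be the least $\epsilon$ for which an $(\epsilon,1)$-frozen $n\times n$ matrix with budget at most $n+n/\ln^2n$ exists. For large $n$,
$$\frac{1-o(1)}{\sqrt{6\ln n}}\ \le\ \epsilon^*(n)\ \le\ \frac{70\ln\ln n}{\sqrt{\ln n}}.$$

In our construction the products $(W^i)^TW^j$ are large but nearly skew-symmetric. A second input detects the skew-symmetric part, and the answer changes.

**Theorem 5.5 (several inputs).** Let $2\le d\le n$ and $0<\epsilon\le1$. Every $(\epsilon,d)$-frozen $m\times n$ matrix has budget
$$k\ge\frac{mn}{1+2(m-1)\epsilon^2}.$$
If $n\ge4\ln m$, budget $n\min(m,\lceil25/\epsilon^2\rceil)$ suffices. In that range the least budget is therefore $\Theta(n\min(m,\epsilon^{-2}))$.

Finally, we explain the spare coordinates in (3). The recursion (2) assigns a matrix continuously to each projection $P_i$. A rule of this kind cannot succeed with orthogonal matrices.

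**Theorem 5.6 (continuous rules with $k=n$).** Let $P\mapsto W(P)$ be a continuous map from the rank-$p$ orthogonal projections of $\mathbb R^h$ to the orthogonal $n\times n$ matrices. Suppose that $\|\mathrm{Sym}(W(P)^TW(P'))\|<1$ whenever $PP'=0$. Then
$$h\le2p+2\log_2n+1.$$

With $h=qp$ and the parameters of Theorem 5.1, this would force $m\le n^{O(\epsilon^2)}$, the order obtained in [8].

Theorem 5.6 says nothing about arbitrary finite families. We do not know whether $n$ rows are possible with $\epsilon\to0$ and $k$ exactly equal to $n$. We also leave open the best exponent $c$ in $\exp(n^c)$, and whether the factor $\ln\ln n$ in Theorem 5.4 is needed.

## 6 Appendix

### 6.1 Constructing frozen matrices

#### 6.1.1 Proof of Lemma 1

We use the following standard bound [14, Theorem II.13]. For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events
$$\sigma_{\max}>\sqrt a+\sqrt b+t,\qquad \sigma_{\min}<\sqrt a-\sqrt b-t$$
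has probability at most $e^{-t^2/2}$.

Let $A_1,\dots,A_m$ be independent $qp\times p$ standard Gaussian matrices, and put $U_i=A_i(A_i^TA_i)^{-1/2}$. For $i<j$, the matrix $U_i^TA_j$ is a $p\times p$ standard Gaussian matrix. Take $t=\sqrt p$. Except with probability $2e^{-p/2}\le2/m^2$,
$$\|U_i^TU_j\|\le\frac{\|U_i^TA_j\|}{\sigma_{\min}(A_j)}\le\frac3{\sqrt q-2}\le\eta.$$
The union bound over the $\binom m2$ pairs is less than $1$. ∎

#### 6.1.2 Proof of Lemma 2

We first describe the idea. Unrolling (2), row $i$ inspects $s$ tensor factors $\mathbb R^{qp}$ in order and stops at the first one that lies in the range of $P_i$. It then applies an involution attached to that position, and involutions at different positions anticommute. Two rows can hardly stop at the same position, because $\|P_iP_j\|\le\eta$.

At a position orthogonal to both ranges, both rows continue and there is no error at all. At the first position in the sum of the two ranges, one of the rows stops, up to an error $O(\eta)$. So the error is paid only once. The proof rests on a standard fact about principal angles.

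**Lemma 3.** Let $P,P'$ be orthogonal projections of equal rank with $\|PP'\|\le\eta<1$. Put $Q=I-P$, $Q'=I-P'$ and $F=\operatorname{ran}P+\operatorname{ran}P'$. Then $F$ and $F^\perp$ are invariant under all four projections. On $F^\perp$ we have $P=P'=0$. On $F$, each of $PP'$, $[P,P']$ and $QQ'$ has norm at most $\eta$.

**Proof.** Only the last sentence needs proof. The singular value decomposition gives orthonormal bases $(u_a)$ and $(v_a)$ of the two ranges with $\langle u_a,v_b\rangle=0$ for $a\ne b$ and $\langle u_a,v_a\rangle=c_a\in[0,\eta]$. Since $c_a<1$, each space $\operatorname{span}(u_a,v_a)$ is a plane. These planes are invariant and mutually orthogonal, and their sum is $F$.

On such a plane, $P$ and $P'$ project onto two lines whose angle has cosine $c_a$. The operators $Q$ and $Q'$ project onto the perpendicular lines, which meet at the same angle. The three norms are therefore $c_a$, $c_a\sqrt{1-c_a^2}$ and $c_a$. ∎

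We prove Lemma 2 by induction on $s$. The case $s=0$ is immediate. For the step, write
$$\Gamma=X\otimes I,\qquad S_i=Z\otimes T_i^{(s)},\qquad T_i=T_i^{(s+1)}=P_i\otimes\Gamma+Q_i\otimes S_i.$$
Then $\Gamma^2=I$ and $\Gamma S_i=-S_i\Gamma$. By the induction hypothesis, $\|S_i\|\le1$, and $\|\{S_i,S_j\}\|\le6\eta$ for $i\ne j$.

Since $P_iQ_i=0$,
$$I-T_i^2=Q_i\otimes I_2\otimes\big(I-(T_i^{(s)})^2\big).$$
This is an orthogonal projection, and its rank is $2(q-1)p$ times the previous rank. This proves part 1.

For part 2, expand
$$T_iT_j=P_iP_j\otimes I+P_iQ_j\otimes\Gamma S_j-Q_iP_j\otimes\Gamma S_i+Q_iQ_j\otimes S_iS_j.$$
Add the same expression with $i$ and $j$ exchanged. Using $[P_i,Q_j]=-[P_i,P_j]$ and $[P_j,Q_i]=[P_i,P_j]$, we get
$$\{T_i,T_j\}=\{P_i,P_j\}\otimes I+[P_i,P_j]\otimes\Gamma(S_i-S_j)+Q_iQ_j\otimes S_iS_j+Q_jQ_i\otimes S_jS_i. \tag{4}$$

Split the first tensor factor as $F\oplus F^\perp$, where $F=\operatorname{ran}P_i+\operatorname{ran}P_j$. By Lemma 3, the operator (4) is block diagonal.

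- On the block of $F^\perp$ it equals $I\otimes\{S_i,S_j\}$, whose norm is at most $6\eta$.
- On the block of $F$, its four terms have norms at most $2\eta$, $2\eta$, $\eta$ and $\eta$.

The norm of (4) is the larger of the two block norms, so it is at most $6\eta$. ∎

#### 6.1.3 Proof of Theorem 5.1

Take $\eta=\epsilon/4$ and $p=\lceil4\ln m\rceil$. Then $q\ge25/\eta^2$, so Lemmas 1 and 2 apply.

*The two conditions.* The core matrices (3) satisfy
$$(W_0^i)^TW_0^i=(T_i^{(s)})^2+J_i^TJ_i=I.$$
For $i\ne j$,
$$\big\|\mathrm{Sym}((W_0^i)^TW_0^j)\big\|\le\tfrac12\big\|\{T_i^{(s)},T_j^{(s)}\}\big\|+\big\|J_i^T(U_i^TU_j\otimes I)J_j\big\|\le3\eta+\eta=\epsilon.$$
Both conditions are preserved by taking direct sums and by keeping only the first $n$ columns. So the matrices of Section 3.2 satisfy them.

*The budget.* We have $q\kappa\le qe^{-s/q}n_0\le\delta n_0$. Hence
$$k=\lceil n/n_0\rceil k_0\le(1+\delta)(n+n_0).$$

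*The time.* Split the padded input into chunks $x_b\in\mathbb R^{n_0}$, and split $r$ into chunks $r_b\in\mathbb R^{k_0}$. Form the $k_0\times n_0$ matrix $M=\sum_br_bx_b^T$. Then
$$(Gx)_i=\sum_br_b^TW_0^ix_b=\operatorname{tr}\big(M^TW_0^i\big).$$
Since $k_0\le2n_0$, forming $M$ costs $O((n+n_0)n_0)$ operations, and each output costs $O(n_0^2)$. ∎

#### 6.1.4 Proof of Theorem 5.2

Let $\ell$ be a power of two with $m\le\ell<2m$. Choose distinct elements $a_1,\dots,a_m$ of $\mathbb F_2^{\log_2\ell}$. Let $R_a$ be the $\ell\times\ell$ permutation matrix of translation by $a$. It is symmetric, and $R_aR_b=R_{a+b}$.

Replace the core by the isometries $\widetilde W^i=W_0^i\otimes R_{a_i}$. Then
$$\mathrm{Sym}\big((\widetilde W^i)^T\widetilde W^j\big)=\mathrm{Sym}\big((W_0^i)^TW_0^j\big)\otimes R_{a_i+a_j}.$$
For $i\ne j$ this has norm at most $\epsilon$. It also has zero diagonal, which means that corresponding columns are orthogonal.

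Repeat the new core as in Section 3.2. Both properties persist, and the budget is at most $(1+\delta)(n+\ell n_0)$. The other two smoothness conditions hold for any isometries.

For the time bound, split each chunk of $x$ into $n_0$ vectors of length $\ell$, and each chunk of $r$ into $k_0$ such vectors. For each of the $k_0n_0$ pairs, compute their convolution over $\mathbb F_2^{\log_2\ell}$ by the fast Hadamard transform, and sum over chunks. This costs $O((n+\ell n_0)n_0\log\ell)$. Output $i$ is the linear combination of these convolutions, evaluated at $a_i$, whose coefficients are the entries of $W_0^i$. It costs $O(n_0^2)$. ∎

### 6.2 Lower bounds

#### 6.2.1 An entropy lemma

**Lemma 4.** Let $T_1,\dots,T_m$ be symmetric orthogonal $N\times N$ matrices, and put
$$\beta=\frac1{m^2N}\sum_{i,j=1}^m\big\|\mathrm{Sym}(T_iT_j)\big\|_F^2.$$
Then $\beta\ge1/(6\ln N+3)$.

Exactly anticommuting matrices have $\beta=1/m$ and exist with $\ln N=O(m)$, so the order is sharp.

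The proof follows a random product of the $T_i$. For about $1/\beta$ steps, conjugation by a typical $T_i$ detects the parity of the length of the product. Multiplying by $T_i$ itself leaves this test unchanged, while multiplying by a typical $T_j$ flips it. Each step therefore adds a constant amount of entropy, and the total entropy is at most $2\ln N$.

**Proof.** Note that $1/m\le\beta\le1$. Let $\mathcal H$ be the space of real $N\times N$ matrices with $\langle A,B\rangle=\operatorname{tr}(A^TB)/N$. Orthogonal matrices are unit vectors in $\mathcal H$. Write $\mathbb E_i$ for the average over $i$, and define operators on $\mathcal H$ by
$$L_iA=T_iA,\qquad C_iA=T_iAT_i,\qquad \Phi=\mathbb E_iC_i.$$
The operators $L_i$ and $C_i$ are self-adjoint involutions, and $L_iC_i=C_iL_i$. The operator $\Phi$ is a self-adjoint contraction.

Let $w_t=T_{i_t}\cdots T_{i_1}$, with independent uniform indices. Let $\sigma_t$ be the expectation of the rank-one projection of $\mathcal H$ onto $w_t$. It is positive semidefinite with trace $1$, and
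$$\sigma_{t+1}=\mathbb E_i\,L_i\sigma_tL_i.$$

*Step 1: the parity test.* Put $a_t=\mathbb E_i\operatorname{Tr}(C_i\sigma_t)$. By cyclicity of the trace,
$$a_t=\mathbb E_i\,\mathbb E\langle w_t,T_iw_tT_i\rangle=\mathbb E_i\,\mathbb E\langle T_i,w_tT_iw_t^T\rangle=\mathbb E_i\langle T_i,\Phi^tT_i\rangle.$$
We have $\|\mathrm{Sym}(T_iT_j)\|_F^2=\frac12\big(N+\operatorname{tr}(T_iT_jT_iT_j)\big)$, so $a_1=-1+2\beta$.

The spectral theorem for $-\Phi$ gives a probability measure $\nu$ on $[-1,1]$ with $(-1)^ta_t=\int u^t\,d\nu$ for all $t$. In particular $\int(1-u)\,d\nu=2\beta$. On $[-1,1]$ we have $1-u^t\le t(1-u)$. Hence $(-1)^ta_t\ge1-2\beta t$, and
$$|a_t-a_{t+1}|\ge2\big(1-\beta(2t+1)\big)_+. \tag{5}$$

*Step 2: distinguishability.* Since $L_iC_iL_i=C_i$ and $\|C_i\|=1$,
$$|a_t-a_{t+1}|=\big|\mathbb E_i\operatorname{Tr}\big(C_i(L_i\sigma_tL_i-\sigma_{t+1})\big)\big|\le\mathbb E_i\|L_i\sigma_tL_i-\sigma_{t+1}\|_1, \tag{6}$$
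where $\|\cdot\|_1$ is the trace norm.

*Step 3: entropy.* Write $S(\sigma)=-\operatorname{Tr}\sigma\ln\sigma$ and $D(\sigma\|\sigma')=\operatorname{Tr}\sigma(\ln\sigma-\ln\sigma')$. The quantum Pinsker inequality [15] states that $D(\sigma\|\sigma')\ge\frac12\|\sigma-\sigma'\|_1^2$ for positive semidefinite operators of trace $1$.

Conjugation by $L_i$ preserves $S$. So (5), (6) and Jensen's inequality give
$$S(\sigma_{t+1})-S(\sigma_t)=\mathbb E_i\,D(L_i\sigma_tL_i\,\|\,\sigma_{t+1})\ge2\big(1-\beta(2t+1)\big)_+^2.$$
Finally, $S(\sigma_0)=0$ and $S(\sigma_t)\le\ln\dim\mathcal H=2\ln N$. Summing over $t$, and comparing the decreasing summand with its integral,
$$2\ln N\ge\int_0^\infty2\big(1-\beta(2t+1)\big)_+^2\,dt=\frac{(1-\beta)^3}{3\beta}\ge\frac1{3\beta}-1.$$
This rearranges to the claim. ∎

#### 6.2.2 Proof of Theorem 5.3

Complete each $W^i$ to an orthogonal $k\times k$ matrix $O_i$ by appending $k-n$ columns. Let $i\ne j$. The upper left $n\times n$ block of $O_i^TO_j$ is $(W^i)^TW^j$. The other entries lie in $k-n$ rows and $k-n$ columns, so their squares sum to at most $2(k-n)$. Symmetrizing does not increase this sum. Hence
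$$\|\mathrm{Sym}(O_i^TO_j)\|_F^2\le n\epsilon^2+2(k-n).$$

Apply Lemma 4 with $N=2k$ to
$$T_i=\begin{pmatrix}0&O_i^T\\O_i&0\end{pmatrix}.$$
The product $T_iT_j$ is block diagonal, with blocks $O_i^TO_j$ and $O_iO_j^T=O_i(O_i^TO_j)^TO_i^T$. Their symmetric parts have equal Frobenius norms. The terms with $i=j$ contribute $1/m$ to $\beta$. Therefore
$$\beta\le\frac1m+\epsilon^2+\frac{2(k-n)}k,$$
and Lemma 4 completes the proof. ∎

#### 6.2.3 Proof of Theorem 5.4

For $m=n$ and $n\le k\le n+n/\ln^2n$, the last two terms on the left in Theorem 5.3 are $o(1/\ln n)$. This gives the lower bound.

For the upper bound, apply Theorem 5.1 with
$$m=n,\qquad \epsilon=\frac{70\ln\ln n}{\sqrt{\ln n}},\qquad \delta=\frac1{3\ln^2n}.$$
Then
$$q=\Big(\frac4{49}+o(1)\Big)\frac{\ln n}{(\ln\ln n)^2},\qquad s=(3+o(1))\,q\ln\ln n,\qquad \ln\big(2q\lceil4\ln n\rceil\big)=(2+o(1))\ln\ln n.$$
So $\ln n_0=(24/49+o(1))\ln n$, and $n_0\le\sqrt n$ for large $n$. The budget is at most $(1+\delta)(n+\sqrt n)\le n+n/\ln^2n$. ∎

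#### 6.2.4 Proof of Theorem 5.5

Let $x,y$ be unit vectors, and write $y=\alpha x+\alpha'x'$ with $x'$ a unit vector orthogonal to $x$. The pair $x,x'$ extends to an orthonormal system of size $d$. So for $i\ne j$,
$$|\langle W^ix,W^jy\rangle|\le(|\alpha|+|\alpha'|)\epsilon\le\sqrt2\,\epsilon.$$
It follows that $\|(W^i)^TW^j\|_F^2\le2n\epsilon^2$.

The $k\times k$ matrix $B=\sum_iW^i(W^i)^T$ has trace $mn$. By Cauchy–Schwarz,
$$(mn)^2\le k\operatorname{tr}B^2=k\sum_{i,j}\|(W^i)^TW^j\|_F^2\le k\big(mn+2m(m-1)n\epsilon^2\big).$$
This is the lower bound.

Budget $mn$ is attained by an unstructured matrix. Budget $\lceil25/\epsilon^2\rceil n$ is attained by taking $W^i=U_i$ from Lemma 1 with $p=n$ and $\eta=\epsilon$. ∎

#### 6.2.5 Proof of Theorem 5.6

We use the following theorem of Adams [16]. If the sum of $n$ copies of the tautological line bundle over $\mathbb{RP}^t$ is trivial, then $2^{\varphi(t)}$ divides $n$. Here $\varphi(t)$ counts the integers $0<j\le t$ with $j\equiv0,1,2,4\pmod8$. Since $\varphi(t)\ge(t-1)/2$, this forces $t\le2\log_2n+1$.

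We may assume that $t=h-2p\ge1$. Regard $\theta\in S^t$ as a nonzero polynomial of degree at most $t$. Multiplication by $\theta$ is an injective linear map $A(\theta):\mathbb R^p\to\mathbb R^{p+t}$. Then
$$B(\theta)=A(\theta)\big(A(\theta)^TA(\theta)\big)^{-1/2}$$
is an isometry, depends continuously on $\theta$, and satisfies $B(-\theta)=-B(\theta)$.

Let $P_\theta$ be the projection onto the graph $\{(x,B(\theta)x):x\in\mathbb R^p\}\subset\mathbb R^h$. The graphs for $\theta$ and $-\theta$ are orthogonal, so $P_\theta P_{-\theta}=0$.

The map $F(\theta)=W(P_\theta)-W(P_{-\theta})$ is continuous and odd. It takes invertible values, because for every unit vector $x$,
$$|F(\theta)x|^2=2-2\langle W(P_\theta)x,W(P_{-\theta})x\rangle>0.$$
So $(\theta,x)\mapsto(\theta,F(\theta)x)$ carries the identification $(\theta,x)\sim(-\theta,x)$ to the identification $(\theta,y)\sim(-\theta,-y)$. It is therefore an isomorphism from the trivial rank-$n$ bundle over $\mathbb{RP}^t$ to the sum of $n$ tautological line bundles. Adams's theorem gives $h-2p\le2\log_2n+1$. ∎
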